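# The Optimal Error of 1-Bit Gradient Coding and the Trade-off between Redundancy and Communication

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper determines how much data redundancy can reduce the error of quantized distributed learning. Suppose that $m$ samples are each stored on $d$ of $n$ workers, that workers straggle independently with probability $p\le 1/2$, and that each sends one bit per coordinate of a high-dimensional gradient. If stragglers are absent, or are announced before encoding, the minimax squared error over all data distributions and codes is of order $n^{-d}+1/m$. Redundancy therefore multiplies the exponent of the familiar $1/n$ quantization error. If stragglers are not announced, the minimax error is $p^d/n+n^{-d}+1/m$ up to logarithmic factors. These factors disappear when $p$ is fixed and the system is large. For smooth strongly convex learning with enough samples, the optimal communication overhead for squared error $\epsilon\gtrsim n^{-d}$ in dimension $w$ is of order $w\epsilon^{-1/d}/n$ bits per worker, up to an additive polylogarithmic term. All lower bounds cover nonlinear and randomized schemes.

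## I. INTRODUCTION

In distributed learning (DL), workers compute gradients on their local data and exchange messages from which the global gradient is estimated. Some messages never arrive, because their senders are stragglers. Gradient coding (GC) compensates for them by storing each sample on several workers.

Exact GC recovers the gradient when the stragglers are few [2], and its optimal number of real symbols per message is known [3, 4]. Approximate GC tolerates more stragglers in exchange for an error [5–8]. The standard benchmark is fractional repetition, in which disjoint groups of $d$ workers hold identical data. With real-valued messages, its variance is of order $dp^d/n$ in the normalization used below. The protocol of [9] adds a short announcement that tells the workers, before they encode, what their peers have completed.

Messages must also be quantized [10]. Without redundancy, one bit per coordinate gives a worst-case squared error of order $1/n$ [11], and correlated quantizers improve on this when the workers' vectors are close together [12]. Li and Skoglund [1] combined stochastic GC [7] with a 1-bit quantizer. The variance of their method is of order $w/n$ or more, whatever the redundancy. Their experiments nevertheless show that redundancy lowers the communication needed to reach a given error [1, Fig. 4]. Later work adds error feedback [13], optimizes coding weights together with bit allocations [14], and designs binary codes that are robust to compression [15]. To our knowledge, no existing worst-case guarantee for one iteration decays faster than $1/n$ at fixed redundancy and a fixed number of bits per coordinate.

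We ask what the best possible code achieves, and what the true trade-off between redundancy and communication is. The contributions are the following.

1) With absent or announced stragglers, the optimal error at one bit per coordinate is $\Theta_d(n^{-d}+1/m)$. Given enough samples, storing each of them twice already replaces $1/n$ by $1/n^2$.

2) With unannounced stragglers, the optimal error is $p^d/n+n^{-d}+1/m$ up to logarithmic factors. For fixed $p$ and large systems it is $\Theta_p(p^d/n)$, so one bit per coordinate matches real-valued fractional repetition. The lower bound holds for every code and data distribution.

3) Over a whole training run, the optimal communication overhead is of order $w\epsilon^{-1/d}/n$. Redundancy $d$ thus takes the $d$-th root of the dependence on the target error.

Several ingredients come from earlier work.

1) *Weights.* For $d=2$, our identity (5) is an edge-count estimator of Klusowski and Wu [16] for sampled graphs. The orthogonality behind it is that of degenerate U-statistics [17]. We use it to cancel compression errors, and add a mechanism that protects it from unannounced stragglers.

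2) *Quantization.* Our quantizer is a variant of that in [10]. The use of several precision levels follows multilevel Monte Carlo [18].

3) *Lower bounds.* Theorem 4 uses a van Trees-type argument and a bound on the Fisher information of a finite message, as in [19]. Its new element is a prior with one component for each straggler pattern. Theorem 5 uses a volume argument, as in [20].

Section II gives the model and Section III the codes. Section IV contains the analysis, and Section V concludes. The longer proofs are in the appendices.

## II. PROBLEM MODEL

For samples $\mathbf a_1,\dots,\mathbf a_m$ and a parameter vector $\boldsymbol\beta\in\mathbb R^w$, the loss is
$$\hat L(\boldsymbol\beta)=\frac1m\sum_{i=1}^m L(\mathbf a_i,\boldsymbol\beta).$$
There are $n\ge2$ workers, and $d\le n$ is a positive integer. As in [1], the system operates in two stages.

1) In the **data distribution stage**, sample $i$ is stored on a nonempty set $W_i$ of $d_i$ workers, called its holders. The average redundancy satisfies $\frac1m\sum_i d_i\le d$.

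2) In the **learning stage**, each worker is a straggler with probability $p$, independently across workers and iterations. We write $q=1-p$, with $I_j=0$ if worker $j$ straggles and $I_j=1$ otherwise. Each non-straggler broadcasts $\rho\ge1$ bits per iteration.

Consider one iteration. Let $g_i=\nabla L(\mathbf a_i,\boldsymbol\beta)$ and $\bar g=\frac1m\sum_i g_i$. We assume
$$\|g\|_m^2\triangleq\frac1m\sum_{i=1}^m\|g_i\|^2\le1. \tag{1}$$
After rescaling, this follows from the per-sample bound in [1, Eq. (12)].

A *code* consists of measurable encoders and a decoder. They share a random seed $U$, independent of the gradients and of $I=(I_1,\dots,I_n)$. Worker $j$ computes $M_j\in\{0,1\}^\rho$ from $U$ and the gradients it holds. The decoder computes $\hat g$ from $U$, $I$ and the delivered messages. The error of the code is
$$V=\sup_{\|g\|_m\le1}\mathbb E\|\hat g-\bar g\|^2. \tag{2}$$
The supremum is taken after the data distribution is fixed, because one distribution has to serve every iterate.

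Let $V^*$ be the infimum of (2) over all data distributions and codes. Let $V^*_{\rm ann}\le V^*$ be the same infimum when the stragglers are *announced*, meaning that the encoders also see $I$. The two coincide when $p=0$. For comparison, [1, Eq. (40)] shows that the method of [1] has $V\ge (w-q)/(qn)$.

We use the notation
$$N=\frac{n\rho}{w},\qquad \lambda=\lceil\log_2(2nw)\rceil,\qquad \ell=d\lambda .$$
One bit per coordinate means $\rho=w$, including all headers, and then $N=n$. The symbols $C$ and $c$ denote positive constants that may change between occurrences. Subscripts show what they depend on.

## III. THE PROPOSED METHOD

All data distributions in this section have $d_i\le d$. Group the samples by their holders, and define
$$G_W=\frac1m\sum_{i:\,W_i=W}g_i,\qquad \mu=\max_W\frac{|\{i:W_i=W\}|}{m}. \tag{3}$$
Every worker in $W$ can compute $G_W$, and $\bar g=\sum_WG_W$. The *complete distribution* spreads the samples as evenly as possible over all $d$-subsets of workers. It has
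$$\mu\le\binom nd^{-1}+\frac1m. \tag{4}$$

Products of vectors are taken entrywise. To draw a *mask of order $K$*, split the coordinates into $K$ fixed blocks of size at most $\lceil w/K\rceil$ and pick one uniformly. The mask equals $K$ on that block and $0$ elsewhere. Each entry has mean $1$ and second moment $K$. All masks, labels and roundings below are drawn independently from $U$.

The codes rest on the following identity, where $c_j$ is the mask of worker $j$:
$$\sum_{j=1}^n c_j\sum_{W\ni j}G_W\prod_{k\in W,\,k<j}(1-c_k)=\bar g-\sum_WG_W\prod_{k\in W}(1-c_k). \tag{5}$$
Worker $j$ can compute the $j$-th term on the left, and that term occupies a single block. On the right, the errors of different sets $W$ are uncorrelated. The error therefore averages over the holder sets, of which there can be $\binom nd$. It remains to send the terms with few bits and to cope with missing terms.

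**Quantizer.** The quantizer has an integer precision $P\ge0$ and an integer range $H\ge1$. Given $f\in\mathbb R^{w'}$ with $\|f\|\le2^H$, let $\sigma$ be the smallest power of two that is at least $\max\{\|f\|,2^{-H}\}$. Each entry is rounded at random, without bias, to an adjacent multiple of $\sigma2^{-P}/\sqrt{w'}$. We call the quantization *fine* if $P=2H$. A vector supported on known blocks is quantized on those blocks only.

### A. Code A: announced stragglers

Fix an integer $1\le K\le w$. Let $S=\lceil\log_2\ell\rceil$ and $K_s=2^sK$. For $0\le s\le S$, worker $j$ has a mask $c_j^s$ of order $K_s$. Put
$$x_j^s=1-I_jc_j^s/q\quad(0\le s\le S),\qquad x_j^{S+1}=1 .$$
For $0\le s\le S$, worker $j$ forms
$$f_j^s=(x_j^{s+1}-x_j^s)\sum_{W\ni j}G_W\prod_{k\in W,\,k<j}x_k^s\prod_{k\in W,\,k>j}x_k^{s+1}. \tag{6}$$
This vector occupies at most two blocks and vanishes if $j$ straggles. It is quantized with range $2\ell$ and precision $P_s$, where $P_s=d(s+1)$ for $s<S$ and $P_S=3\ell$. The decoder adds everything it receives.

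### B. Code B: unannounced stragglers

Take disjoint clusters of $\nu$ workers, and let each $W_i$ be a $d$-subset of some cluster. A single cluster with $\nu=n$ is allowed. The code selects a small committee that happens to contain no straggler, and the other workers only correct its estimate.

Fix an integer $K$ and set
$$R=\ell,\qquad Q=KR,\qquad \alpha=\frac1{\max\{Q,2\nu p\}},\qquad q'=\frac{q}{1-\alpha p}.$$
Worker $j$ has a mask $c_j$ of order $K$. It also has at most one label $(b,r)$, where $b$ is one of the $K$ blocks and $1\le r\le R$. Each label is drawn with probability $\alpha$. The vector $a_j^r$ equals $1/(\alpha q')$ on block $b$ if the label is $(b,r)$, and is zero otherwise. Define
$$u^r_{W,j}=\prod_{k\in W,\,k<j}(1-c_k)\prod_{k\in W,\,k>j}(1-a_k^r),\qquad v^r_{W,j}=\prod_{k\in W,\,k<j}(1-a_k^r).$$
Worker $j$ sends fine quantizations, with range $2\ell$, of
$$y_j^r=c_j\sum_{W\ni j}u^r_{W,j}G_W,\qquad z_j^r=a_j^r\sum_{W\ni j}(v^r_{W,j}-u^r_{W,j})G_W . \tag{7}$$
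It sends $y_j^r$ for every $r$, and $z_j^r$ only for the $r$ in its label. This makes at most $R+1$ blocks.

For each cluster and block $b$, the decoder finds the first $r$ such that no worker of the cluster with label $(b,r)$ straggles. On that block it computes $\sum_j(z_j^r+I_jy_j^r/q')$ over the cluster. If there is no such $r$, it uses zero. It adds the results of all clusters and divides by a constant $1-\eta$, specified in Appendix B, which removes the bias.

### C. Code C: a fixed straggler probability

Let $2\le d\le n/2$. Form $n_1=\lfloor n/(2(d-1))\rfloor$ disjoint teams of $d-1$ workers, and take $n_2=\lceil n/2\rceil$ other workers as helpers. Spread the samples evenly over the sets consisting of one team $t$ and one helper $k$. Write $G_{t,k}$ for the corresponding sums in (3).

Fix an integer $K$ and set
$$R=2\lambda,\qquad \alpha=\frac1{\max\{KR,16n_1p^{d-1}\}},\qquad K'=\lceil8w/\rho\rceil .$$
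Each team has at most one label $(b,r)$, each with probability $\alpha$. The vector $a_t^r$ equals $1/\alpha$ on block $b$ if the label is $(b,r)$, and is zero otherwise. All quantizers have range $4\lambda$.

All members of team $t$ send the same fine quantization of $z_t^r=a_t^r\sum_kG_{t,k}$, for the $r$ in the team's label. Helper $k$ draws $r_k$ uniformly from $\{1,\dots,R\}$ and forms
$$y_k=\sum_t(1-a_t^{r_k})G_{t,k}.$$
It multiplies $y_k$ by a mask of order $K'$ and quantizes with precision $0$. Call the result $\hat y_k$.

For block $b$, let $\mathcal R$ be the set of $r$ such that every team with label $(b,r)$ contains a non-straggler. If $|\mathcal R|<R/2$, the decoder uses zero on that block. Otherwise it computes
$$\frac1{|\mathcal R|}\sum_{r\in\mathcal R}\Big(\sum_tz_t^r+\frac Rq\sum_{k:\,r_k=r}I_k\hat y_k\Big) \tag{8}$$
and divides by $\Pr(|\mathcal R|\ge R/2)$.

## IV. THEORETICAL ANALYSIS

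### A. Performance of the proposed codes

Two lemmas are used throughout.

*Lemma 1:* The quantizer uses at most $w'(P+4)+2H$ bits. Its output $\hat f$ is unbiased, and
$$\mathbb E\|\hat f-f\|^2\le4^{-P}\big(\|f\|^2+4^{-H}\big).$$
In particular, a fine quantization uses $O(w'H)$ bits and has variance at most $2\cdot4^{-H}$.

*Proof:* The variance is at most $4^{-P}\sigma^2/4$, and $\sigma/2\le\max\{\|f\|,2^{-H}\}$. The scale $\sigma$ has $2H+1$ possible values, so $2H$ bits describe it. Since $\|f\|_1\le\sigma\sqrt{w'}$, the integer multipliers $k_1,\dots,k_{w'}$ produced by rounding satisfy $\sum_l|k_l|\le(2^P+1)w'$. For each one, send its sign, its $P$ lowest bits, and $\lfloor|k_l|/2^P\rfloor$ in unary with a terminating bit. This takes at most $w'(P+2)+2w'$ bits. ∎

*Lemma 2:* If $d_i\le d$ for all $i$, then
$$\sum_W\|G_W\|\le1,\qquad\sum_W\|G_W\|^2\le\mu,\qquad\mu\ge n^{-d}.$$
Further, let $\xi_1,\dots,\xi_n$ be independent. For each $W$, let $e_W$ be a finite sum of products $\prod_{j\in W}\phi_j(\xi_j)$ of bounded factors with mean zero. Then, for all real $\gamma_W$,
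$$\mathbb E\Big(\sum_We_W\gamma_W\Big)^2=\sum_W\mathbb E[e_W^2]\,\gamma_W^2 .$$

*Proof:* The first two bounds follow from (1) and the Cauchy–Schwarz inequality, which gives $\|G_W\|^2\le\frac{\mu}{m}\sum_{i:W_i=W}\|g_i\|^2$. The third holds because there are at most $n^d$ holder sets. If $W\ne W'$, some $j$ lies in exactly one of them, and averaging over $\xi_j$ gives $\mathbb E[e_We_{W'}]=0$. ∎

*Theorem 1 (Performance of Code A):* Let $p\le1/2$. For every data distribution with all $d_i\le d$, Code A is unbiased, uses at most $31dw/K+C\ell^2$ bits per worker, and has
$$V\le4(K/q)^d\mu .$$

*Proof:* See Appendix A. ∎

*Theorem 2 (Performance of Code B):* Let $p\le1/2$, $C\ell^2\le\rho\le w$, $K=\lceil C\ell^2w/\rho\rceil$ and $\nu\ge C_dQ$, with sufficiently large constants. Code B is unbiased, uses at most $\rho$ bits per worker, and has
$$V\le C_d\,\mu\,\big(Q^d+Qp^d\nu^{d-1}\big).$$

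*Proof:* See Appendix B. ∎

*Theorem 3 (Performance of Code C):* Let $p<1$, $m\ge n^2$, $C\lambda\le\rho\le w$ and $K=\lceil C\lambda w/\rho\rceil$, with $C$ sufficiently large. Code C is unbiased, uses at most $\rho$ bits per worker, and has
$$V\le\frac{C}{qN}\Big(p^{d-1}+\frac{d\lambda^2}{N}\Big).$$

*Proof:* See Appendix C. ∎

The convergence proofs in [1] use only unbiasedness and a second-moment bound. They therefore apply to these codes, with the variances above.

### B. Lower bounds

*Theorem 4 (Cost of Unannounced Stragglers):* Let $I$ have any distribution, and let $\pi$ be the expected fraction of samples whose holders all straggle. Every code whose encoders do not see $I$ has
$$V\ge\frac{\pi}{36(1+3N)}. \tag{9}$$
In the model of Section II, $\pi=\frac1m\sum_ip^{d_i}\ge p^d$.

*Proof:* See Appendix D. ∎

*Theorem 5 (Cost of Finite Messages):* Let $\zeta=4^{-\rho/w}$. For a set $A$ of workers, let $\mu_A$ be the fraction of samples with $W_i\subseteq A$. Even with announced stragglers, every code has
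$$V\ge\tfrac13\mu_A(p+q\zeta)^{|A|}\ge\tfrac13\mu_A\zeta^{|A|}. \tag{10}$$
Consequently,
$$V^*_{\rm ann}\ge\frac{\zeta^d}{12}\max\Big\{\frac1m,\ \min\{1,N^{-d}\}\Big\}. \tag{11}$$

*Proof:* Assume $\mu_A>0$, and let $X$ be uniform on the unit ball. Put $g_i=X/\sqrt{\mu_A}$ if $W_i\subseteq A$, and $g_i=0$ otherwise. Then (1) holds and $\bar g=\sqrt{\mu_A}X$.

Fix $U$ and $I$, and suppose that $k$ workers in $A$ respond. Only their messages depend on $X$, so $\hat X=\hat g/\sqrt{\mu_A}$ takes at most $2^{k\rho}$ values. Comparing volumes gives $\Pr(\|X-\hat X\|\le t)\le2^{k\rho}t^w$. Hence
$$\mathbb E\|X-\hat X\|^2\ge\int_0^{2^{-k\rho/w}}2t\,(1-2^{k\rho}t^w)\,dt=\frac{w}{w+2}\zeta^k\ge\frac{\zeta^k}{3}.$$
Averaging over $U$ and $I$ proves (10).

Some sample has $d_i\le d$, and $A=W_i$ gives the first term of (11). For the second, put each worker in $A$ independently with probability $\theta=\min\{1,1/N\}$. Convexity and $1-\theta+\theta\zeta\ge\zeta^\theta$ give
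$$\mathbb E\big[\mu_A\zeta^{|A|}\big]=\frac1m\sum_i(\theta\zeta)^{d_i}(1-\theta+\theta\zeta)^{n-d_i}\ge(\theta\zeta)^d\zeta^{\theta n}\ge\frac{(\theta\zeta)^d}{4}. \tag{12}$$
Some $A$ attains at least this average. ∎

### C. The optimal error at one bit per coordinate

*Theorem 6 (Minimax Error of 1-Bit GC):* Let $2\le d\le n/2$ and $\rho=w\ge C\ell^2$.

(a) If $p\le1/2$, then
$$c_d\Big(\frac1{n^d}+\frac1m\Big)\le V^*_{\rm ann}\le C_d\Big(\frac1{n^d}+\frac1m\Big).$$

(b) If $p\le1/2$, then
$$c_d\Big(\frac{p^d}n+\frac1{n^d}+\frac1m\Big)\le V^*\le C_d\lambda^{3d}\Big(\frac{p^d}n+\frac1{n^d}+\frac1m\Big).$$

(c) If $0<p<1$, $m\ge n^2$ and $np^{d-1}\ge d\lambda^2$, then, with an absolute constant $C$,
$$\frac1{144}\cdot\frac{p^d}{n}\le V^*\le\frac{C}{pq}\cdot\frac{p^d}{n}.$$

*Proof:* The lower bounds are (9) and (11) with $N=n$. The upper bound in (a) follows from Theorem 1 with $K=62d$ and from (4). The upper bound in (c) is Theorem 3.

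For (b), Theorem 2 has $Q=O(\ell^3)$. Let $\nu_0=\lceil C_dQ\rceil$ be the smallest cluster size it allows. If $n<\nu_0$, the estimate $\hat g=0$ has error $1\le\nu_0^dn^{-d}$, which suffices. Otherwise take
$$\nu=\min\Big\{n,\ \max\big\{\nu_0,\lceil(m/n)^{1/(d-1)}\rceil\big\}\Big\}.$$
Spread the samples evenly over the $d$-subsets of $\lfloor n/\nu\rfloor$ clusters, so that
$$\mu\le\frac{2d^d}{n\nu^{d-1}}+\frac1m.$$
Either $\nu=n$ or $n\nu^{d-1}\ge m$, and so $\mu\le C_d(n^{-d}+1/m)$. Also $\nu^{d-1}\le\nu_0^{d-1}+2^{d-1}m/n$, and so $\mu\nu^{d-1}\le C_d(1/n+Q^{d-1}/m)$. Substituting both bounds into Theorem 2 proves (b). ∎

For fixed $0<p\le 1/2$ and $m\ge n^d$, announcing the $n$ straggler indicators improves the optimal error by a factor of order $n^{d-1}$.

The bounds also rank individual data distributions. In the setting of (a), any distribution with all $d_i\le d$ has optimal error between $4^{-d}\mu/3$ and $4(124d)^d\mu$. Up to constants, only the most crowded holder set matters. Fractional repetition is suboptimal with or without announcements, since by (10) every 1-bit code built on it has error at least $\frac d{3n}(p+q/4)^d$.

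### D. The optimal communication overhead of learning

Let $\mathcal B=\{\boldsymbol\beta:\|\boldsymbol\beta\|\le1/2\}$. Consider all losses such that $\hat L$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient, and (1) holds throughout $\mathcal B$. Let $\boldsymbol\beta^*$ minimize $\hat L$ over $\mathcal B$.

A *learning method* chooses a data distribution, a message length $\rho$ and a number of iterations $T$. A message may be any function of the sender's losses, $U$, and the earlier broadcasts and straggler indicators. This allows memory, error feedback and unlimited local computation. The output $\hat{\boldsymbol\beta}$ is a function of $U$, the broadcasts and the indicators.

Following [1, Eq. (29)], the communication overhead is $\psi=T\rho$. Let $\psi^*(\epsilon)$ be the least overhead that guarantees $\mathbb E\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|^2\le\epsilon$ for all such losses.

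*Theorem 7 (Trade-off between Redundancy and Communication):* Fix $d\ge1$, $\kappa\ge1$ and $p<1$. There are constants $c,C>0$, depending only on these, such that for $m\ge\binom nd$ and $Cn^{-d}\le\epsilon\le c$,
$$c\,\frac wn\,\epsilon^{-1/d}\le\psi^*(\epsilon)\le C\,\frac wn\,\epsilon^{-1/d}+C\lambda^3 .$$
The upper bound is attained with $T\le C\lambda^2$ iterations and without announcements.

*Proof:* See Appendix E. ∎

In particular, when $w\ge\lambda^3$, a constant number of bits per worker and coordinate over the entire run gives squared error $O(n^{-d})$. Without redundancy, the same budget cannot give better than order $1/n$.

## V. CONCLUSIONS

We determined the minimax error of 1-bit GC up to logarithmic factors, and up to constants for announced stragglers and for large systems with a fixed straggler probability. Overlapping data lets workers cancel one another's compression errors. This makes the communication needed for squared error $\epsilon$ scale as $\epsilon^{-1/d}$.

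The codes need a shared seed, their constants are not optimized, and we report no experiments. Two questions remain open. One is whether the logarithms in Theorem 6(b) are necessary. The other concerns the stronger assumption $\max_i\|g_i\|\le1$. All our upper bounds hold under it, and so does Theorem 4 for homogeneous redundancy in high dimension (Appendix D). The lower bounds in Theorems 5 and 7, however, use the mean-square form (1).

## APPENDIX A

*Sampling error.* For each $W$ and $s$, telescoping over the elements of $W$ gives
$$\sum_{j\in W}(x_j^{s+1}-x_j^s)\prod_{k\in W,\,k<j}x_k^s\prod_{k\in W,\,k>j}x_k^{s+1}=\prod_{k\in W}x_k^{s+1}-\prod_{k\in W}x_k^s .$$
Summing over $s$ and $W$ yields
$$\sum_{j,s}f_j^s=\bar g-\sum_WG_W\prod_{k\in W}x_k^0 .$$
For $s\le S$, each entry of $x_k^s$ has mean zero and second moment at most $K_s/q$. The variables of different workers are independent. By Lemma 2, applied to each coordinate, the unquantized estimate is unbiased with variance at most $(K/q)^d\mu$.

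*Quantization error.* We have $\ell\le n^2w$, so $2K_S\le4\ell w\le(2nw)^2$. Every entry of a multiplier in (6) has magnitude at most $2K_S$. Thus $\|f_j^s\|\le(2nw)^{2d}\le2^{2\ell}$, and Lemma 1 applies. Given the masks and $I$, the rounding errors are independent and have mean zero, so their variances add to the sampling variance.

For $s<S$, each entry of $x_j^{s+1}-x_j^s$ has mean zero and second moment at most $2K_{s+1}/q$. Each $W$ contains at most $d$ workers, so Lemma 2 gives
$$\sum_j\mathbb E\|f_j^s\|^2\le2d\,(K_{s+1}/q)^d\mu .$$
Therefore
$$\sum_{s<S}4^{-P_s}\sum_j\mathbb E\|f_j^s\|^2\le\frac{2d}{2^d-1}(K/q)^d\mu\le2(K/q)^d\mu .$$
The same term for level $S$ is at most $n4^{-3\ell}4^{2\ell}=n4^{-\ell}$. The terms $4^{-P_s}4^{-H}$ of Lemma 1 contribute at most $n4^{-2\ell}$ in total. These last two amounts sum to at most $n^{-d}\le\mu$. Hence $V\le4(K/q)^d\mu$.

*Message length.* Level $s<S$ has at most $2w/K_s+2$ coordinates, and level $S$ has at most $w/K_S+1$. Since $2^S\ge\ell$, Lemma 1 bounds the total length by
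$$\frac{2w}K\sum_{s\ge0}\frac{d(s+1)+4}{2^s}+\frac{7w}K+C\ell^2=(8d+23)\frac wK+C\ell^2\le\frac{31dw}{K}+C\ell^2 .$$
This proves Theorem 1. ∎

## APPENDIX B

Fix a cluster and a coordinate in block $b$, and first ignore quantization. For each $r$ and each $d$-subset $W$ of the cluster, telescoping gives
$$\sum_{j\in W}a_j^rv^r_{W,j}=1-\prod_{k\in W}(1-a_k^r),$$
$$\sum_{j\in W}(c_j-a_j^r)u^r_{W,j}=\prod_{k\in W}(1-a_k^r)-\prod_{k\in W}(1-c_k).$$
Let $\mathcal E_r$ be the event that no worker of the cluster with label $(b,r)$ straggles. On $\mathcal E_r$, the decoder has every $z_j^r$ it needs. Adding the two identities shows that the coefficient of $G_W$ in $\sum_j(z_j^r+I_jy_j^r/q')$ is $1-e_W^r$, where
$$e_W^r=\prod_{k\in W}(1-c_k)+\sum_{j\in W}c_j\Big(1-\frac{I_j}{q'}\Big)u^r_{W,j}. \tag{13}$$

*One committee.* The event $\mathcal E_r$ is an intersection of events about individual workers, so the workers remain independent given $\mathcal E_r$. Conditionally, $I_j=1$ has probability $q'$, the label $(b,r)$ has probability $\alpha q'$, and $c_j$ is independent of both.

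It follows that the factors $1-c_j$, $1-a_j^r$ and $c_j(1-I_j/q')$ have conditional mean zero. Since $q'\ge q\ge1/2$, their conditional second moments are at most $K$, $2/\alpha$ and $2pK$. Using $K\le1/\alpha$ and the Cauchy–Schwarz inequality on the $d+1$ terms of (13), we obtain
$$\mathbb E\big[(e_W^r)^2\mid\mathcal E_r\big]\le\Gamma\triangleq(d+1)\big(K^d+2dpK(2/\alpha)^{d-1}\big).$$

*Choice of the committee.* Let $e_W=e_W^r$ for the chosen $r$, and let $e_W=1$ if all the events $\mathcal E_r$ fail. A worker has at most one label. If all the events fail, there are therefore $R$ distinct stragglers with labels $(b,1),\dots,(b,R)$. This has probability at most $(\nu\alpha p)^R\le2^{-R}\le n^{-d}$.

The event that $r$ is chosen is contained in $\mathcal E_r$. Applying Lemma 2 conditionally on each $\mathcal E_r$ gives, for all real $\gamma_W$,
$$\mathbb E\Big(\sum_We_W\gamma_W\Big)^2\le R\Gamma\sum_W\gamma_W^2+n^{-d}\Big(\sum_W\gamma_W\Big)^2\le(R\Gamma+1)\sum_W\gamma_W^2 . \tag{14}$$
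By the definition of $\alpha$,
$$R\Gamma+1\le C_d\big(Q^d+Qp^d\nu^{d-1}\big). \tag{15}$$

*Removal of the bias.* The workers' variables are identically distributed, and the choice of $r$ is invariant under permutations of the cluster. Any $d$-subset can be mapped to any other by a permutation that is increasing on it. Hence $\eta\triangleq\mathbb Ee_W$ is the same for all $W$, and also for all coordinates and clusters.

Taking $\gamma_W=1$ for every $d$-subset in (14) gives $\eta^2\le(R\Gamma+1)/\binom\nu d$. By (15), this is at most $1/4$ when $\nu/Q$ exceeds a large enough constant depending on $d$. After division by $1-\eta$, each cluster's estimate is unbiased, with variance at most four times the bound (14). The clusters are independent, so the total variance is at most $4(R\Gamma+1)\mu$.

*Quantization.* The entries of $c_j$ and $a_j^r$ are at most $2/\alpha\le2n$. The vectors in (7) thus have norm at most $2(2n)^d\le2^{2\ell}$. The decoder multiplies each received entry by at most $4$. By Lemma 1, rounding preserves unbiasedness and adds at most $32n(R+1)4^{-2\ell}\le C\mu$ to the variance. A message has $O(\ell^2)(w/K+1)$ bits, which is at most $\rho$ under the assumptions on $K$ and $\rho$. Together with (15), this proves Theorem 2. ∎

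## APPENDIX C

The data distribution has $n^{-2}\le\mu\le2/(n_1n_2)$ and $n_1\ge n/(4d)$. We also have $K,K'\le w$. Every quantized vector has norm at most $K'/\alpha\le2^{4\lambda}$, so Lemma 1 applies with $H=4\lambda$, and $n4^{-H}\le\mu$. A team member sends $O(\lambda)(w/K+1)$ bits, and a helper sends at most $4\lceil w/K'\rceil+8\lambda$ bits. Both are at most $\rho$.

Fix a block. If $|\mathcal R|<R/2$, there are $R/2$ indices $r$, each with its own team that has label $(b,r)$ and consists entirely of stragglers. A union bound gives
$$\Pr(|\mathcal R|<R/2)\le2^R(n_1\alpha p^{d-1})^{R/2}\le2^{-R}\le\mu . \tag{16}$$

Let $\mathcal F$ be generated by the team labels and the straggler indicators of team members. For every $r$,
$$\mathbb E\Big[\frac Rq\mathbf 1\{r_k=r\}I_k\hat y_k\ \Big|\ \mathcal F\Big]=\sum_t(1-a_t^r)G_{t,k}.$$
Thus (8) has conditional mean $\bar g$ on every block where it is used.

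Given $\mathcal F$, the helpers' contributions and the teams' rounding errors are independent. The contribution of helper $k$ is bounded entrywise by $2I_k|\hat y_k|/q$. The vectors $1-a_t^r$ have mean zero and are independent across teams, so $\sum_k\mathbb E\|y_k\|^2\le\mu/\alpha$. Lemma 1 gives
$$\mathbb E\|\hat y_k\|^2\le2K'\,\mathbb E\|y_k\|^2+4^{-H}.$$
Before the final division, the mean squared error is therefore at most
$$\frac4q\sum_k\mathbb E\|\hat y_k\|^2+2n4^{-H}+2^{-R}\le\frac{CK'\mu}{q\alpha}\le\frac{C}{qN}\Big(p^{d-1}+\frac{KR}{n_1}\Big).$$
The final division makes the estimate unbiased. By (16), it multiplies the variance by at most four. Since $KR/n_1\le Cd\lambda^2/N$, Theorem 3 follows. ∎

## APPENDIX D

Assume $\pi>0$. Projecting $\hat g$ onto the unit ball does not increase (2), so we may take it to be bounded.

*The prior.* For a straggler pattern $x$, let $\omega_x=\Pr(I=x)$. Let $h_i(x)=1$ if all holders of sample $i$ straggle under $x$, and $h_i(x)=0$ otherwise. With $\bar h(x)=\frac1m\sum_ih_i(x)$, we have $\pi=\sum_x\omega_x\bar h(x)$.

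Let $X=(X_x)_x$ consist of independent standard Gaussian vectors in $\mathbb R^w$, independent of $U$. Set
$$g_i=\tau\sum_x\sqrt{\omega_x}\,h_i(x)X_x,\qquad\tau=\frac1{2\sqrt{w\pi}} .$$
Then $\mathbb E\|g\|_m^2=1/4$, and the Cauchy–Schwarz inequality gives $\|g\|_m\le\tau\sqrt\pi\,\|X\|$. The cutoff $\phi(X)=\max\{0,1-\|g\|_m\}$ therefore has $\mathbb E\phi\ge1/2$ and Lipschitz constant at most $1/(2\sqrt w)$. Let $J\in\{0,1\}$ equal $1$ with probability $\phi(X)$, conditionally on $X$ and $U$.

Let $M=(M_1,\dots,M_n)$ list all messages, whether or not they are delivered. It does not depend on the straggler pattern. Let $\hat g_x$ be the decoder's output under pattern $x$, and put $D_x=\bar g-\hat g_x$. By (2),
$$\sum_x\omega_x\,\mathbb E\big[\mathbf 1\{\|g\|_m\le1\}\|D_x\|^2\big]\le V. \tag{17}$$

*Integration by parts.* The vector $X_x$ affects only samples that are lost under pattern $x$. Hence $\hat g_x$ does not depend on $X_x$. With the other variables fixed, $\phi D_x$ is a Lipschitz function of $X_x$, and Gaussian integration by parts gives
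$$\mathbb E\langle X_x,\phi D_x\rangle=\tau w\sqrt{\omega_x}\,\bar h(x)\,\mathbb E\phi+\mathbb E\langle\nabla_{X_x}\phi,D_x\rangle .$$
On the left we may replace $\phi$ by $J$. Every $JD_x$ is measurable with respect to $\mathcal F=\sigma(U,\bar g,M,J)$, so we may then replace $X_x$ by $\mathbb E[X_x\mid\mathcal F]$.

Now multiply by $\sqrt{\omega_x}$ and sum over $x$. Both $J$ and $\nabla\phi$ vanish when $\|g\|_m>1$. The Cauchy–Schwarz inequality and (17) yield
$$\frac{\sqrt{w\pi}}4\le\tau w\pi\,\mathbb E\phi\le\sqrt V\Big(\sqrt{\mathbb E\|\mathbb E[X\mid\mathcal F]\|^2}+\frac1{2\sqrt w}\Big). \tag{18}$$

*Information in the messages.* The map $X\mapsto\bar g$ is linear of rank $w$. Write $X=X'+X''$, where $X'$ is the orthogonal projection onto its row space. Then $\bar g$ determines $X'$, and $\mathbb E\|X'\|^2=w$.

Condition on $(U,\bar g)$. The vector $X''$ is still standard Gaussian on the orthogonal complement. Suppose a value of $(M,J)$ has conditional probability $\theta>0$, and let $u$ be the conditional mean of $X''$ given that value. Jensen's inequality gives
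$$\theta e^{\|u\|^2}\le\mathbb E\big[e^{\langle u,X''\rangle}\mid U,\bar g\big]=e^{\|u\|^2/2},$$
so $\|u\|^2\le2\ln(1/\theta)$. The pair $(M,J)$ takes at most $2^{n\rho+1}$ values. Averaging over them gives
$$\mathbb E\|\mathbb E[X\mid\mathcal F]\|^2\le w+2(n\rho+1)\ln2\le w(1+3N).$$
The right side of (18) is thus at most $\frac32\sqrt{Vw(1+3N)}$, which proves (9). The inequality $\pi\ge p^d$ follows from convexity. ∎

*The per-sample bound.* Suppose that stragglers are independent, all $d_i=d$, and $w\ge2\ln m$. Replace $\|g\|_m$ by $\max_i\|g_i\|$ throughout, and halve $\tau$. Gaussian concentration gives
$$\mathbb E\max_i\|g_i\|\le\tau\sqrt\pi\big(\sqrt w+\sqrt{2\ln m}\big)\le\tfrac12,$$
and the Lipschitz bound still holds. The same proof gives (9), with $144$ in place of $36$, under the assumption $\max_i\|g_i\|\le1$.

## APPENDIX E

Constants in this appendix may depend on $d$, $\kappa$ and $p$.

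*Lower bound.* Fix a method with overhead $\psi$ and a set $A$ with $\mu_A>0$. Let $X$ be uniform on the unit ball and let $L(\mathbf a_i,\boldsymbol\beta)=\frac12\|\boldsymbol\beta-\mathbf a_i\|^2$. Take $\mathbf a_i=X/(2\sqrt{\mu_A})$ if $W_i\subseteq A$, and $\mathbf a_i=0$ otherwise. These losses are admissible, and $\boldsymbol\beta^*=\sqrt{\mu_A}X/2$.

Fix $U$ and all straggler indicators. Workers outside $A$ have fixed data. By induction over the iterations, the output is determined by the at most $|A|\psi$ bits sent from $A$. The volume argument of Theorem 5 gives $\epsilon\ge\frac1{12}\mu_A4^{-|A|\psi/w}$. Applying (12) with $\psi$ in place of $\rho$, we obtain
$$\epsilon\ge\frac1{48}\,4^{-d\psi/w}\min\Big\{1,\Big(\frac w{n\psi}\Big)^d\Big\}.$$
If $\psi\le w$ and $\epsilon<4^{-d}/48$, this implies $\psi\ge\frac w{4n}(48\epsilon)^{-1/d}$. If $\psi>w$, the claimed bound follows from $\epsilon\ge n^{-d}$.

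*Upper bound without stragglers.* Use the complete distribution. By (4) and the assumptions on $m$ and $\epsilon$, we have $\mu=O(n^{-d})$ and $\epsilon\ge32\mu$. Let $\delta=1-1/(2\kappa)$, and let $k_0$ be the least integer with $\delta^{2k_0}\le\epsilon/2$. Then $k_0=O(\lambda)$.

Starting from $\boldsymbol\beta_0=0$, run $k_0$ steps of gradient descent with step size $1/\kappa$ and projection onto $\mathcal B$. At step $k<k_0$, estimate the gradient by Code A with $p=0$, fresh randomness and
$$K=\min\Big\{w,\ \big\lfloor(\delta^{2k}/(16\mu))^{1/d}\big\rfloor\Big\}\ge1 .$$
By Theorem 1, the estimate has root mean square error at most $\delta^k/2$.

The exact projected step fixes $\boldsymbol\beta^*$ and is $(1-1/\kappa)$-Lipschitz. Thus $r_k=(\mathbb E\|\boldsymbol\beta_k-\boldsymbol\beta^*\|^2)^{1/2}$ satisfies
$$r_{k+1}\le\Big(1-\frac1\kappa\Big)r_k+\frac{\delta^k}{2\kappa}.$$
By induction $r_k\le\delta^k$, and so $r_{k_0}^2\le\epsilon/2$. Step $k$ uses $B_k\le Cw(\mu\delta^{-2k})^{1/d}+C\lambda^2$ bits per worker. Summing the geometric series gives
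$$B\triangleq\sum_{k<k_0}B_k\le C\frac wn\epsilon^{-1/d}+C\lambda^3 .$$

*Adding stragglers.* Cut these messages into packets of $\rho=\lceil B/\lambda^2\rceil$ bits. Whenever a worker does not straggle, it sends its next packet. Allot
$$T_k=\Big\lceil\frac{2\lceil B_k/\rho\rceil+8\ln(2nk_0/\epsilon)}{q}\Big\rceil$$
iterations to step $k$. By the Chernoff bound, a given worker fails to finish that step with probability at most $e^{-qT_k/8}\le\epsilon/(2nk_0)$.

If any message is unfinished, the method outputs zero. This happens with probability at most $\epsilon/2$ and causes squared error at most $1$. Otherwise it outputs $\boldsymbol\beta_{k_0}$. The mean squared error is therefore at most $\epsilon$. Finally, $T=\sum_kT_k=O(B/\rho+k_0\lambda)=O(\lambda^2)$, and $\psi=T\rho=O(B+\lambda^2)$. This proves Theorem 7. ∎
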